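# The Trade-off between Depth and Number of Units in Networks Equivalent to a Cascade of Threshold Logic Units

Claude

*Autonomous unpublished manuscript*

Every cascade of $K$ threshold logic units with positive connecting weights is shown to have an equivalent network of depth three with at most $\lceil 3K/2\rceil$ units, when each unit may receive the input and the outputs of all lower layers. For $3\le D\le K$, the number of units needed in the worst case at depth $D$ is exactly $\lceil(3K-D)/2\rceil$ if the input ranges over a bounded region of dimension at least $K$, or over sufficiently long binary vectors. On the whole of a space of dimension at least $K$, the number is determined exactly when $K-D$ is odd, and to within one unit otherwise.

## I. INTRODUCTION

A cascade of threshold logic units (TLU) is a chain in which each unit receives the input vector and the output of one neighbor. Such chains have long been used as classifiers (Cadzow, 1968; Holdermann, 1971; Rojas, 2003). Takiyama (1980) converted a cascade of $K$ units, which has depth $K$, into a two-layer network of $2K$ units, and regarded this as a link between serial and parallel processing. We ask what lies between these two networks: how many units are needed at depth $D$?

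Related work has treated other measures. Cascades are closely connected with linear decision lists, whose length and alternation depth have been studied (Turán and Vatan, 1997; Chattopadhyay *et al.*, 2019; Podolskii and Prior, 2025). Impagliazzo *et al.* (1997) proved an asymptotic trade-off between depth and number of wires for parity. Kong *et al.* (2025) obtained approximation rates and capacity bounds for deep TLU networks with direct inputs. The closest analogue of our question is the theorem of Snir (1986) that size plus depth is at least $2N-2$ in a prefix circuit on $N$ inputs. For cascades, we know of no earlier result on the intermediate depths.

The two known networks suggest that size plus depth might stay close to $2K$. In this paper we show that a third layer already reduces the size to about $3K/2$, and that from then on, in the worst case and in sufficiently high dimension, it takes two layers to save one unit. The construction adapts the pairing device by which Pohl (1972) found the maximum and minimum of $N$ numbers in $\lceil 3N/2\rceil-2$ comparisons. The main work is the lower bound, which allows arbitrary real weights and arbitrary feedforward connections. Bounded regions are treated in Section IV, the whole space in Section V, and binary inputs and fixed dimension in Section VI.

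## II. THE CASCADED NETWORK AND NETWORKS OF DEPTH $D$

Let $\Theta[p]=1$ for $p>0$ and $\Theta[p]=-1$ for $p\le0$. For an input $x\in R^n$, a cascade of $K$ units computes

$$t_K=\Theta[b_K\cdot x+b_{K0}],\qquad t_j=\Theta[b_j\cdot x+b_{j0}+c_{j+1}t_{j+1}]\quad(j<K),$$

and its output is $t_1$. Following Takiyama (1980), we take all $c_j>0$.¹ After division by these weights, the cascade has the form

$$t_{K+1}=1,\qquad t_j=\Theta[u_j+t_{j+1}],\quad j=1,\dots,K,\tag{1}$$

where the $u_j$ are affine functions of $x$. Thus

$$t_j=\begin{cases}1,&u_j>1,\\ t_{j+1},&-1<u_j\le1,\\ -1,&u_j\le-1.\end{cases}\tag{2}$$

We write $t_1=F_K(u_1,\dots,u_K)$.

A *network* is an acyclic directed graph of units, one of which is the output unit. Unit $g$ computes

$$z_g=\Theta\Big[a_g\cdot x+a_{g0}+\sum_f d_{gf}z_f\Big],\tag{3}$$

where $f$ runs over the immediate predecessors of $g$. The network has *depth at most $D$* if its units can be placed in layers $1,\dots,D$ so that every connection leads to a higher layer. Connections may skip layers, and any unit may receive $x$, as in the cascade itself.

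For $X\subseteq R^n$, let $S_X(K,D)$ be the least $S$ such that every cascade of $K$ units agrees on $X$ with some network of at most $S$ units and depth at most $D$. Takiyama's theorem states that $S_X(K,2)\le2K$.

¹ Negative weights are removed by negating units. This changes the output only on finitely many hyperplanes, which a finite input set avoids after a slight shift of the thresholds.

## III. AN EQUIVALENT TRANSFORMATION TO A NETWORK OF DEPTH $D$

The two-layer network compares $u_j$ with both $1$ and $-1$. For two consecutive units, three comparisons can replace these four.

LEMMA 1. *For real $u,v$, put*

$$z_0=\Theta[u-v],\quad z_1=\Theta[u-z_0],\quad z_2=\Theta[v+z_0],\quad Y(u,v)=z_0+2z_1+z_2.\tag{4}$$

*Then $Y\in\{0,\pm2,\pm4\}$. For $t=\pm1$, the value $\Theta[u+\Theta[v+t]]$ is the sign of $Y$ if $Y\ne0$, and is $t$ if $Y=0$.*

*Proof.* There are six cases.

| Order | Further conditions | $Y$ | $\Theta[u+\Theta[v+t]]$ |
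|---|---|---|---|
| $u>v$ | $u>1$ | $2$ or $4$ | $1$ |
| $u>v$ | $u\le1,\ v\le-1$ | $-2$ | $-1$ |
| $u>v$ | $u\le1,\ v>-1$ | $0$ | $t$ |
| $u\le v$ | $u\le-1$ | $-2$ or $-4$ | $-1$ |
| $u\le v$ | $u>-1,\ v>1$ | $2$ | $1$ |
| $u\le v$ | $u>-1,\ v\le1$ | $0$ | $t$ |

In the third and sixth cases, the order of $u$ and $v$ forces both into $(-1,1]$. The last column then follows from (2). ∎

LEMMA 2. *If $X$ is bounded, then $S_X(K,2)\le2K-2$ for $K\ge2$, and*

$$S_X(K,D)\le\lceil(3K-D)/2\rceil,\qquad3\le D\le K.\tag{5}$$

*For every $X$,*

$$S_X(K,D)\le\lfloor(3K-D)/2\rfloor+2,\qquad3\le D<K.\tag{6}$$

*Proof.* Replace the units $1,\dots,2q$ of the cascade by $q$ copies of (4), which occupy two layers. Keep the chain of $K-2q$ units that computes $t_{2q+1}$. This uses $K+q$ units. Put

$$W=\sum_{r=1}^q3^{q-r}\,Y(u_{2r-1},u_{2r}).$$

If all the terms vanish, then $t_1=t_{2q+1}$. Otherwise the first nonzero term has the sign of $t_1$. Since $4(1+3+\dots+3^{k-1})=2\cdot3^k-2$, we then have $t_1W\ge2$. Hence

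$$t_1=\Theta[W+t_{2q+1}].$$

This network has $K+q+1$ units and depth at most $\max(K-2q,2)+1$. Taking $q=\lceil(K-D+1)/2\rceil$ gives (6).

If $X$ is bounded, choose $C>1+\max_j\sup_X|u_j|$. Then, on $X$,

$$t_1=\Theta[u_{2q+1}+t_{2q+2}+CW],$$

so the top unit of the remaining chain can serve as the output unit. There are now $K+q$ units, and the depth is at most $\max(K-2q,3)$. Taking $q=\lceil(K-D)/2\rceil$ gives (5).

For two layers, (2) shows that on $X$

$$t_1=\Theta\Big[u_{K-1}+t_K+C\sum_{j=1}^{K-2}2^{K-2-j}\big(\Theta[u_j-1]+\Theta[u_j+1]\big)\Big].$$

This uses $2K-2$ units. ∎

For $D=3$, the right-hand side of (6) is $\lceil3K/2\rceil$.

## IV. A LOWER BOUND ON THE NUMBER OF UNITS

We consider the cascade with $u_j=x_j$ on $B=(-2,2)^K$, and allow more general units. In a *generalized network*, unit $g$ computes

$$z_g=\Theta[a_g\cdot x+\beta_g],$$

where $\beta_g\in[-\infty,\infty]$ is an arbitrary function of the outputs of its predecessors. The network *determines* $F_K$ if some function of the outputs of its units equals $F_K$ almost everywhere on $B$.

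A unit is *active* if $a_g\ne0$, and *passive* otherwise. An active unit is *of type $j$* if only the $j$th component of $a_g$ is nonzero, and *mixed* if it has no type. A unit is *sole* if it is the only one of its type.

When $g$ is active and $\beta_g$ is finite, we call $a_g\cdot x+\beta_g=0$ the *current hyperplane* of $g$. Let $H$ be the finite family of all possible current hyperplanes, together with the hyperplanes $x_j=\pm1$. Off $H$, all outputs and $F_K$ are locally constant. So a network that determines $F_K$ does so at every point of $B$ off $H$.

Suppose $F_K$ differs at two such points. A lowest unit whose output differs receives the same signals from its predecessors at both. Therefore

$$\text{that unit is active, and its current hyperplane separates the two points.}\tag{7}$$

By (2), each of the $2K-1$ hyperplanes

$$x_j=\pm1\quad(j<K),\qquad x_K=-1\tag{8}$$

has a relatively open part in $B$ across which $F_K$ changes. Cross this part at a point on no other member of $H$. By (7), the hyperplane is the current hyperplane of some unit there. In particular, every type occurs.

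LEMMA 3. *Let a generalized network, placed in layers $1,\dots,D$, determine $F_K$. Suppose that $\nu$ types occur more than once, that there are $\mu$ mixed units, of which $\mu'$ have a successor, and that all sole units lie in the first $D'$ layers. Then*

$$K\le\nu+\mu+\mu'+D'.\tag{9}$$

*Consequently there are at least $(3K-D)/2$ active units.*

*Proof.* There are at least $K+\nu+\mu$ active units, so the last assertion follows from (9). To prove (9), we construct many inputs that the mixed units must distinguish.

*Step 1: test points.* Choose a set $T$ of at most $\nu+\mu$ indices which contains every repeated type and meets the support of $a_g$ for every mixed $g$. Let $I$ be its complement. If $I$ is empty, (9) holds. Otherwise each $i\in I$ has a sole unit $U_i$, whose layer we denote by $\ell(i)$.

Call a member of $H$ *remote* if its normal has a nonzero component in $T$. Every other member has the form $x_i=\text{const}$ with $i\in I$. Choose $\xi\in(-1,1)^T$ so that none of the points $(\xi,\sigma)$, $\sigma\in\{-1,1\}^I$, lies on a remote hyperplane. This excludes only finitely many proper affine subspaces of values of $\xi$.

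A *test point* has coordinates $\xi$ in $T$, and for each $i\in I$,

$$x_i=\sigma_i(1-\varepsilon)\quad(i\text{ is in})\qquad\text{or}\qquad x_i=\sigma_i(1+\varepsilon)\quad(i\text{ is out}).$$

Take $\varepsilon\in(0,1)$ so small that the following two conditions hold. Every test point lies strictly on the same side of each remote hyperplane as its $(\xi,\sigma)$. No member $x_i=c$ of $H$ has $0<|c-\sigma_i|\le\varepsilon$. The test points then lie off $H$. At a test point, $F_K$ equals $\sigma_i$ for the least $i$ that is out, and equals $1$ if all are in.

Moving $i$ in or out crosses no member of $H$ other than $x_i=\sigma_i$. Hence:

(a) The move changes no output in a layer below $\ell(i)$.

(b) If the move changes $F_K$, the current hyperplane of $U_i$ is $x_i=\sigma_i$.

*Step 2: records.* Call $i\in I$ a *record* if $\ell(i)>\ell(k)$ for all $k\in I$ with $k>i$. List the records as $r_1>\dots>r_d$, where $r_1=\max I$. Their layers increase strictly, so $d\le D'$.

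Fix $\sigma_{r_s}=(-1)^s$, and let the other $|I|-d$ signs be arbitrary. Let $x(\sigma)$ be the test point at which exactly the records are out. We claim that, for every nonrecord $i\in I$,

$$\text{the current hyperplane of }U_i\text{ at }x(\sigma)\text{ is }x_i=\sigma_i.\tag{10}$$

Let $r_s$ be the least record greater than $i$. The maximum of $\ell(k)$ over $k>i$ is attained at a record, and hence at $r_s$. Since $i$ is not a record, $\ell(i)\le\ell(r_s)$.

Starting from $x(\sigma)$, move $r_{s+1},\dots,r_d$ in. If $\sigma_i=(-1)^s$, move $r_s$ in as well. By (a), these moves do not affect the predecessors of $U_i$, so its current hyperplane is unchanged.

At the new point no index up to $i$ is out. The value of $F_K$ is $(-1)^s$ if $r_s$ is still out, and $(-1)^{s-1}$ otherwise. In both cases it is $-\sigma_i$. Moving $i$ out changes it to $\sigma_i$, so (b) gives (10).

*Step 3: counting.* Suppose the $\mu'$ mixed units with a successor have the same outputs at $x(\sigma)$ and $x(\sigma')$. We show, layer by layer, that every unit with a successor has the same output at both points, and that $\sigma_i=\sigma_i'$ for every $U_i$ encountered.

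By induction, the predecessors of the unit under consideration have the same outputs at both points. A passive unit therefore has the same output. So does a unit whose type is in $T$ or is a record, because its coordinate is the same. The mixed units with a successor are covered by the assumption. Finally, if $i$ is a nonrecord, $U_i$ has the same current hyperplane at both points. By (10), $\sigma_i=\sigma_i'$, and so its output is also the same.

Thus $\sigma=\sigma'$. It follows that $2^{|I|-d}\le2^{\mu'}$. Since $|I|\ge K-\nu-\mu$ and $d\le D'$, we obtain (9). ∎

LEMMA 4. *A generalized network of depth at most two whose output unit equals $F_K$ almost everywhere on $B$ has at least $2K-2$ units.*

*Proof.* Delete the units that do not lead to the output unit. Every remaining unit other than the output unit has at most one possible hyperplane. The possible hyperplanes of the output unit are parallel, so they include at most two of those in (8). The other $2K-3$ require distinct units. ∎

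THEOREM 1. *Let $n\ge K\ge2$, and let $X\subset R^n$ be bounded with nonempty interior. Then*

$$S_X(K,2)=2K-2,\qquad S_X(K,D)=\Big\lceil\frac{3K-D}{2}\Big\rceil\quad(3\le D\le K).\tag{11}$$

*Proof.* Lemma 2 gives the upper bounds. After an affine change of coordinates, $X$ contains $B\times\{0\}$. Apply Lemmas 3 and 4 to the cascade with $u_j=x_j$. ∎

## V. UNBOUNDED INPUTS

On the whole space, a large input overrides all other signals to a unit, and the constant $C$ of Lemma 2 is unavailable. We show that this has a real cost. For the induction, we dispense with a designated output unit.

LEMMA 5. *Consider $S$ units of the form (3), connected with depth at most $D<K$. Let $s=\pm1$, and let $\varphi$ be an affine function of their outputs such that, for almost all $x\in R^K$,*

$$\varphi=0\quad\text{if and only if}\quad F_K(x)=s.$$

*Then $2S+D\ge3K+2$.*

*Proof.* We use induction on $D$. For $D=0$ there are no units, and the hypothesis cannot hold because $F_K$ is not constant.

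Let $D\ge1$. Call a unit without successors a *sink*, and repeatedly delete sinks whose coefficient in $\varphi$ is zero. At least one sink remains. Place all sinks in layer $D$ and the other units below it.

*Case 1: no sink is sole.* Lemma 3 applies with $D'=D-1$. If $\lambda$ is the number of passive units, then $S\ge K+\nu+\mu+\lambda$, and (9) gives

$$2S+D-3K\ge1+\nu+(\mu-\mu')+2\lambda.$$

A sink is passive, mixed, or of a repeated type. In each case the right-hand side is at least 2.

*Case 2: some sink $U$ is the sole unit of type $j$.* Suppose first that $j\ne1$. Choose $y$ with $y_j=0$, $sy_1>0$, and $a_g\cdot y\ne0$ for all active $g\ne U$. Start at a large positive multiple of $y$, and vary $x_j$ through a fixed interval containing all possible thresholds of $U$ in its interior. The output of $U$ changes and no other output does, so $\varphi$ changes. The same holds along all nearby parallel segments. But $F_K=s$ on these segments, a contradiction. Hence $j=1$.

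Now cross $x_1=s$ at a point on no other member of $H$. Only $U$ can change. If $t_2=-s$, then $F_K$ changes, so $U$ changes. If $t_2=s$, then $\varphi=0$ on both sides, so $U$ does not change.

Let $\psi$ be the weighted sum of $U$ at $x_1=s$. It is an affine function of the outputs of the predecessors of $U$, and $U$ changes exactly when $\psi=0$. Thus, for almost all $(x_2,\dots,x_K)$,

$$\psi=0\quad\text{if and only if}\quad F_{K-1}(x_2,\dots,x_K)=-s.\tag{12}$$

The ancestors of $U$, with $x_1=s$, form a network of at most $S-1$ units and depth at most $D-1$. By induction, $2(S-1)+(D-1)\ge3(K-1)+2$, as required. ∎

THEOREM 2. *Let $X=R^n$ with $n\ge K\ge3$. Then $S_X(K,2)=2K$, $S_X(K,K)=K$, and*

$$\Big\lceil\frac{3K-D}{2}\Big\rceil+1\le S_X(K,D)\le\Big\lfloor\frac{3K-D}{2}\Big\rfloor+2,\qquad3\le D<K.\tag{13}$$

*The two bounds coincide when $K-D$ is odd.*

*Proof.* The value at $D=K$ follows from Lemma 3 and the cascade itself. For (13), use Lemma 2, and Lemma 5 with $\varphi$ equal to the output minus $s$.

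It remains to show that a two-layer network for $F_K$ on $R^K$ needs $2K$ units. This is clear if every hyperplane in (8) belongs to a first-layer unit. Suppose that $x_j=s$ does not. Then the output unit is of type $j$, so for large $|x_j|$ its output is independent of the other coordinates. By (2), this forces $j=1$.

Only the output unit can change at a generic point of $x_1=s$, so its weighted sum $\psi$ on this hyperplane satisfies (12). Now $\psi$ is a linear combination of a constant and of step functions of fixed hyperplanes. Its jump across $x_2=-s$ is therefore the same at almost all points. By (12), however, this jump is zero where $t_3=-s$ and nonzero where $t_3=s$. Both occur on open sets because $K\ge3$. This is a contradiction. ∎

Thus, for $n\ge K\ge3$, Takiyama's $2K$ is optimal for two layers on the whole space, even if the output unit receives the input directly.

## VI. BINARY INPUTS AND INPUTS OF FIXED DIMENSION

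The lower bound passes to other input sets through the following lemma.

LEMMA 6. *Fix an acyclic graph with an output unit. For infinitely many integers $M$, let its units compute $\Theta[L_g^M(x)+\beta_g^M]$ on $B$, where $\beta_g^M$ is a real function of the outputs of the predecessors. Suppose that for each $g$ either*

(i) *$L_g^M=0$ for all $M$, or*

(ii) *$L_g^M(x)\to a_g\cdot x$ for all $x\in B$, where $a_g\ne0$.*

*If the output tends to $F_K$ almost everywhere, then some generalized network on the same graph has output $F_K$ almost everywhere. Its active units are those of kind* (ii).

*Proof.* For units of kind (i), replace $\beta_g^M$ by $\Theta[\beta_g^M]$. Pass to a subsequence on which all values of all $\beta_g^M$ converge in $[-\infty,\infty]$, and let the limits define the generalized network. At a point off its finitely many hyperplanes, induction on the layer shows that each unit eventually has the same output as in the limit network. ∎

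THEOREM 3. *For every $K\ge2$ there is $n_0(K)$ such that (11) holds for $X=\{0,1\}^n$ whenever $n\ge n_0(K)$.*

*Proof.* Lemma 2 gives the upper bounds. Fix $D$, and let $S$ be one less than the value in (11). Since $S_X(K,D)$ is nondecreasing in $n$, it suffices to refute the assumption that $S_X(K,D)\le S$ for all $n$.

Given $M\ge2$, take $K$ blocks of $N$ binary variables, with $N$ even and sufficiently large. Let $s_j$ be the number of ones in block $j$, and consider the cascade with

$$u_j=(s_j-N/2)/M.$$

Take an equivalent network of at most $S$ units and depth at most $D$. Its weights need not be constant on blocks. We shall fix most variables so that they are nearly constant wherever they matter.

*Step 1: selection of variables.* Put $\Lambda=16KM^2$. For any $m$, a sufficiently long list of real numbers contains either

(A) $m$ entries, any two of which satisfy $|w-w'|\le|w|/M$, or

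(B) $m+4S$ nonzero entries which can be ordered so that each exceeds $\Lambda$ times the next in absolute value.

Indeed, $m$ zeros give (A). Otherwise, sort the nonzero entries by sign and by the interval $[(1+1/M)^k,(1+1/M)^{k+1})$ containing their absolute value. A class with $m$ entries gives (A), and sufficiently many nonempty classes give (B).

In each block, apply this alternative to the weights of each unit in turn, retaining only the selected variables. In case (B), first set aside the $4S$ variables of largest absolute weight as a *reserve* for that unit and block. For large $N$ we can finish with $4M$ *free* variables in each block.

Divide each reserve into $2S$ consecutive pairs. In each pair set exactly one variable to 1, independently and uniformly at random. In each block, set half of the remaining nonfree variables to 1 and half to 0. For $x\in B$, set the first $\lfloor M(x_j+2)\rfloor$ free variables of block $j$ to 1 and the others to 0. Then $|u_j-x_j|\le1/M$.

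*Step 2: frozen units.* Let $m_g$ be the largest absolute weight of unit $g$ on a free variable. The free variables contribute at most $4KMm_g$ in absolute value to its weighted sum. Call $g$ *frozen* if $m_g=0$, or if some block in case (B) for $g$ has a free weight exceeding $m_g/M$ in absolute value.

In the latter situation, each weight in the corresponding reserve exceeds $\Lambda m_g/M$ in absolute value. It is also more than twice the sum of the absolute values of the smaller reserve weights. The contributions of the $2^{2S}$ settings of this reserve therefore differ pairwise by more than

$$\Lambda m_g/(2M)=8KMm_g.$$

Fix the other pairs and the signals from the predecessors of $g$. At most one setting of the reserve then allows the free variables to affect the output of $g$.

There are at most $S$ units, each with at most $2^S$ patterns of predecessor signals. Since $S\,2^S2^{-2S}<1$, some setting of all the pairs makes every frozen unit a function of its predecessors alone. Fix such a setting.

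*Step 3: the other units.* If $g$ is not frozen, its free weights in block $j$ are within $m_g/M$ of a number $\alpha_{gj}m_g$. In case (A) we take this number to be the free weight of largest absolute value, and in case (B) we take zero. Then $\max_j|\alpha_{gj}|=1$. After division by $Mm_g$, the contribution of the free variables differs by at most $5K/M$ from

$$\sum_j\alpha_{gj}(x_j+2).$$

Let $M\to\infty$ along a subsequence on which the graph and the set of frozen units are fixed and all $\alpha_{gj}$ converge. Absorb the constant terms into $\beta_g^M$. Lemma 6 gives a generalized network for $F_K$ with at most $S$ units and depth at most $D$. This contradicts Lemma 3 or Lemma 4. ∎

Finally, the dimension need not grow with $K$ for the number of units to come close to $3K/2$.

THEOREM 4. *Let $n\ge2$ and $m=\lfloor n/2\rfloor$, and let $X\subseteq R^n$ have nonempty interior. For $K\ge m$ and $D\ge2$,*

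$$S_X(K,D)\ge\Big\lfloor\frac Km\Big\rfloor\frac{3m-D}{2}.\tag{14}$$

*Proof.* A unit with $u_j=0$ passes its signal on unchanged, so we may assume $K=rm$. We may also assume that $n=2m$ and that $X$ contains a neighborhood of the origin. Write the input as $(v,w)\in R^m\times R^m$. For an integer $M$, consider the cascade with

$$u_{(\rho-1)m+i}=M^{2\rho}(v_i+\rho w_i),\qquad\rho=1,\dots,r,\quad i=1,\dots,m.$$

Take equivalent networks of depth at most $D$ with at most $S=S_X(K,D)$ units, and scale each nonzero input weight vector to length one. Along a subsequence, the graph and the set of passive units are fixed, and the weight vectors $(p_g^M,q_g^M)$ converge to $(p_g,q_g)$. Say that an active unit *belongs to* $\rho$ if $q_g=\rho p_g$. Then $p_g\ne0$, and no unit belongs to two values of $\rho$.

Fix $\rho$. For $x\in(-2,2)^m$ and $\eta\in[1,2]^m$, use the input

$$w=M^{1-2\rho}\eta,\qquad v=M^{-2\rho}x-\rho w.$$

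For large $M$ it lies in $X$. Uniformly in $x$ and $\eta$, the $u_j$ of the earlier groups tend to zero, those of group $\rho$ are $x_1,\dots,x_m$, and the next one, if there is one, tends to $+\infty$. So the output is $F_m(x)$ for large $M$.

After multiplication by $M^{2\rho}$, the input term of unit $g$ is

$$p_g^M\cdot x+M(q_g^M-\rho p_g^M)\cdot\eta.$$

The first summand is bounded. If $g$ is active and does not belong to $\rho$, then $q_g^M-\rho p_g^M$ has a nonzero limit. For each pattern of predecessor signals, the values of $\eta$ for which $x$ can affect $g$ therefore have measure $O(1/M)$.

For each large $M$, choose $\eta$ outside these at most $S2^S$ sets. Every unit not belonging to $\rho$ is then a function of its predecessors alone. For the units that belong to $\rho$, absorb the second summand into $\beta_g^M$. By Lemmas 6 and 3, with $m$ in place of $K$, at least $(3m-D)/2$ units belong to $\rho$. Summing over $\rho$ gives (14). ∎

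## VII. CONCLUSIONS

On bounded regions of dimension at least $K$, and on sufficiently long binary inputs, the worst-case cost of parallelizing a cascade is now known at every depth from 2 to $K$. Two layers require $2K-2$ units, three layers require about $3K/2$, and each two further layers save one unit until the cascade itself is reached. For regions of fixed dimension $n\ge2$ and fixed $D\ge3$, (6) and (14) place every limit point of $S_X(K,D)/K$ between $3/2-D/(2\lfloor n/2\rfloor)$ and $3/2$.

Three points are not settled here. One unit is undetermined in (13) when $K-D$ is even. The exact value for $n<K$ remains open. The proof of Theorem 3 uses compactness and supplies no explicit bound on $n_0(K)$.
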